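# Calculation errors can accelerate the shrinking projection method on geodesic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether exact projections are the best choice in the shrinking projection method for the resolvent of a convex function. The setting is a complete CAT(1) space with convex half-spaces and diameter less than $\pi/2$, and we measure the least objective gap after $n$ steps. With exact projections, its worst-case order is $n^{-1/2}$, even on a ball of an infinite-dimensional Hilbert space. For any fixed tolerance $\epsilon>0$, we give an explicit choice of errors within that tolerance for which the gap is $O(n^{-1})$ after $O(\epsilon^{-4})$ steps. On convex subsets of Hilbert spaces and Hilbert spheres, it is then $O(\epsilon^{-4}n^{-2})$. Trees and Hilbert balls, respectively, show that these two exponents of $n$ are optimal for deterministic methods.

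## 1 Introduction

The shrinking projection method of Takahashi, Takeuchi, and Kubota [16] approximates a fixed point by projecting an anchor $u$ onto a decreasing sequence of convex sets. Kimura [9] applied it to the resolvent $J_f$ of a convex function on a CAT(1) space, allowing errors in the projections. His scheme has a relaxation coefficient, and he observed that his error estimates are smallest when it is zero. With this choice and a constant tolerance $\epsilon\in[0,\pi/4[$, the scheme is $x_1=u$, $C_1=X$, and

$$
\begin{aligned}
&C_{n+1}=\{z\in X: d(J_fx_n,z)\le d(x_n,z)\}\cap C_n,\\
&x_{n+1}\in C_{n+1},\qquad \cos d(u,x_{n+1})\ge \cos d(u,C_{n+1})\cos\epsilon .
\end{aligned}
\tag{1}
$$

We call any sequence satisfying (1) an *$\epsilon$-sequence*. The unique $0$-sequence is the exact method.

**Theorem 1** (Kimura [9], special case). *Suppose that $X$ is a complete* CAT(1) *space in which all distances are less than $\pi/2$ and all half-spaces $\{z:d(y,z)\le d(x,z)\}$ are convex. Suppose that $f$ is proper, lower semicontinuous, and convex on $X$, and that $S=\operatorname{argmin}f\ne\emptyset$. Then every $\epsilon$-sequence satisfies*

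$$\limsup_{n\to\infty}f(J_fx_n)\le\min f+\pi(\sec^2 2\epsilon+1)\sin\epsilon,$$

*and the $0$-sequence converges to the point of $S$ nearest to $u$.*

This estimate increases with $\epsilon$, so the reasoning that selects the coefficient zero would also select $\epsilon=0$. Related work on nonsummable errors [8] and allowable ranges [7, 17] studies which convergence properties survive inexact computation. We ask whether an $\epsilon$-sequence can be *faster* than the exact one, and by how much.

Assume that the diameter of $X$ is at most a fixed number $\rho<\pi/2$, and put

$$G_n=\min_{1\le k\le n}f(J_fx_k)-\min f .$$

We obtain the following worst-case orders of $G_n$ as $n\to\infty$.

| Class of spaces | $\epsilon=0$ | Any fixed $\epsilon>0$, errors chosen optimally |
|---|---|---|
| All such $X$ | $n^{-1/2}$ | $n^{-1}$ |
| Convex subsets of Hilbert spaces or Hilbert spheres | $n^{-1/2}$ | $n^{-2}$ |

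The errors are chosen deterministically from the points $J_fx_k$ and values $f(J_fx_k)$ already computed. The upper bounds are Theorems 3 and 4. The lower bounds, Theorems 5 and 6, use a Hilbert ball or a tree, with examples depending on $n$; we claim no separate lower bound for spheres. Throughout, we count evaluations of the resolvent and disregard the cost of projections.

The proximal point algorithm has gap $O(1/n)$ in this setting, by Kimura and Kohsaka [11]. Thus the exact method needs, in the worst case, the square of the number of steps guaranteed for that algorithm. The order $n^{-2}$ itself goes back to Nesterov [15] and, for resolvents in Hilbert spaces, to Güler [5]. Martínez-Rubio [13] obtained it up to logarithmic factors on spherical and hyperbolic spaces, using gradients of smooth functions. Our construction borrows the coupling of two sequences from [15], and the use of phases and nested localizing sets from level methods, particularly those of Lan [12]. The additional requirement here is that every iterate must lie in all previous half-spaces and be almost nearest to $u$. A different benefit of inexact projections, faster early progress of projected gradient descent at the expense of final accuracy, was studied in [4].

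## 2 Preliminaries

For CAT(1) spaces we refer to [2]. Fix $\rho\in[1,\pi/2[$. **In Sections 2 and 3, $X$, $f$, and $S$ are as in Theorem 1, $\operatorname{diam}X\le\rho$, and $u\in X$.** We call $X$ *flat* if it is given as a closed convex subset of a real Hilbert space. We call it *spherical* if it is given as a closed convex subset of the unit sphere of such a space, with the angular metric. In both cases half-spaces are automatically convex. We use the constants

$$L=\tan\rho,\qquad \bar h=-\log\cos\rho,\qquad \kappa=\tfrac12\cos\rho,\qquad \Lambda=2(1+\sec^2\rho).$$

For $\tau\in[0,1]$, let $v=(1-\tau)w\oplus\tau z$ be the point of the geodesic $[w,z]$ at distance $\tau E$ from $w$, where $E=d(w,z)$. Put $A=\sin((1-\tau)E)/\sin E$ and $B=\sin(\tau E)/\sin E$, with $A=1-\tau$ and $B=\tau$ if $E=0$. Then

$$1-\tau\le A\le2(1-\tau),\qquad \tau\le B\le2\tau, \tag{2}$$

and the CAT(1) inequality reads

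$$\cos d(y,v)\ge A\cos d(y,w)+B\cos d(y,z)\qquad(y\in X). \tag{3}$$

Equality holds if $y=v$, and for every $y$ if $X$ is spherical.

Define $h(z)=-\log\cos d(u,z)$. This function is $L$-Lipschitz, takes values in $[0,\bar h]$, and is convex by (2) and (3). Let $P_C$ be the metric projection onto a nonempty closed convex set $C$. Apply (3) with $y=u$, $w=P_Cu$, and $z\in C$, use $d(u,w)\le d(u,v)$, and let $\tau\downarrow0$. This gives $\cos d(u,z)\le\cos d(u,w)\cos d(w,z)$, and hence

$$h(z)\ge h(P_Cu)+\tfrac12d(P_Cu,z)^2\qquad(z\in C). \tag{4}$$

Put $\varphi(r)=\tan r\sin r=\sec r-\cos r$. The derivative $\varphi'(r)=(1+\sec^2r)\sin r$ is strictly increasing on $[0,\pi/2[$, satisfies $\varphi'(r)\ge2r$, and equals $2r+O(r^3)$ near zero. Kimura and Kohsaka [10] proved that $f+\varphi(d(\cdot,x))$ has a unique minimizer for each $x\in X$. This minimizer is the resolvent $J_fx$. We write

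$$r(x)=d(x,J_fx),\qquad \Psi(x)=f(J_fx)+\kappa r(x)^2,$$

and

$$
a_x(z)=\begin{cases}\frac12\left(\|J_fx-z\|^2-\|x-z\|^2\right)&\text{if $X$ is flat},\\[2pt] \cos d(x,z)-\cos d(J_fx,z)&\text{otherwise.}\end{cases}
$$

The half-space added at step $n$ of (1) is $\{a_{x_n}\le0\}$.

**Lemma 2.** *For $x,w,z\in X$, the following hold.*

(i) *$a_x(x)\ge r(x)^2/3$, and $a_x$ is $r(x)$-Lipschitz.*

(ii) *There is $\lambda\in[1,\Lambda]$ such that $\lambda a_x(z)\le f(z)-\Psi(x)$.*

(iii) *For $v=(1-\tau)w\oplus\tau z$, there are $A,B$ satisfying (2) such that $a_v(v)\le Aa_v(w)+Ba_v(z)$. If $X$ is flat or spherical, then $a_x(v)=Aa_x(w)+Ba_x(z)$ for every $x$.*

(iv) *For $p\in S$, we have $0\le\Psi(x)-\min f\le-\Lambda a_x(p)\le\Lambda\rho\,r(x)$.*

*Proof.* Write $y=J_fx$ and $r=r(x)$.

(i) In the flat case, $a_x(x)=r^2/2$ and $a_x$ is affine with gradient $x-y$. Otherwise, $a_x(x)=1-\cos r\ge r^2/3$. The Euclidean cone over $X$ is CAT(0) [2, Theorem II.3.14]. On the copy of $X$ at radius one, its metric $\hat d$ satisfies $\hat d^{\,2}=2-2\cos d\le d^2$. The quadruple inequality in CAT(0) spaces (see [1]) gives

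$$2a_x(z)-2a_x(w)=\hat d(y,z)^2+\hat d(x,w)^2-\hat d(x,z)^2-\hat d(y,w)^2\le2\hat d(x,y)\hat d(z,w),$$

which proves the Lipschitz bound.

(ii) We may assume that $f(z)<\infty$. In the flat case, optimality of $y$ gives

$$f(z)-f(y)\ge\lambda\langle x-y,z-y\rangle=\lambda\left(a_x(z)+r^2/2\right),$$

where $\lambda=\varphi'(r)/r\in[2,\Lambda]$, or $\lambda=2$ if $r=0$. This implies (ii).

In the other case we follow the computation in [11, Lemma 3.1]. Suppose that $D=d(y,z)>0$. Compare $y$ with $(1-\tau)y\oplus\tau z$ in the definition of $J_fx$. Since $\psi(s)=1/s-s$ is decreasing, (3) and the convexity of $f$ yield

$$\psi(\cos r)\le\tau(f(z)-f(y))+\psi\left(\frac{\sin((1-\tau)D)\cos r+\sin(\tau D)\cos d(x,z)}{\sin D}\right).$$

Differentiating at $\tau=0$, we obtain

$$f(z)-f(y)\ge\lambda\bigl(\cos d(x,z)-\cos r\cos D\bigr)=\lambda a_x(z)+\lambda(1-\cos r)\cos D,$$

where $\lambda=(1+\sec^2r)D/\sin D\in[2,\Lambda]$. For $D=0$ this holds with $\lambda=2$. The last term is at least $\kappa r^2$.

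(iii) In the flat case take $A=1-\tau$ and $B=\tau$. Otherwise use (3) and its equality cases.

(iv) The first inequality is clear, and the second follows from (ii). The third follows from $a_x(p)\ge a_x(x)-r\,d(x,p)$. □

## 3 Acceleration by the choice of errors

For a sequence $\{x_n\}$ and its sets $C_n$, we write

$$a_n=a_{x_n},\qquad r_n=r(x_n),\qquad p_n=P_{C_n}u,\qquad \Phi_n=\min_{k\le n}\Psi(x_k)-\min f .$$

Each $C_n$ is closed and convex, and it contains $S$ by Lemma 2(iv). Also $G_n\le\Phi_n$. We first record what exact steps guarantee.

**Theorem 3.** *Let $\{x_n\}$ be an $\epsilon$-sequence with $x_n=p_n$ for every odd $n$. Then $G_n\le4\Lambda\rho\sqrt{\bar h/n}$ for all $n$, and $\{p_n\}$ converges to $P_Su$.*

*Proof.* For odd $k$, the relation $p_{k+1}\in C_{k+1}$ gives $r_k\le2d(p_k,p_{k+1})$. By (4), we get $\sum_{k\text{ odd}}r_k^2\le8\bar h$. At least $n/2$ of the indices $k\le n$ are odd, so the estimate follows from Lemma 2(iv).

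Since $\{h(p_n)\}$ is nondecreasing and bounded, (4) shows that $\{p_n\}$ is Cauchy. Let $q$ be its limit. Along odd $k$ we have $J_fx_k\to q$ and $f(J_fx_k)\to\min f$, so $q\in S$. As $d(u,q)\le d(u,S)$, we conclude that $q=P_Su$. □

Now let $\epsilon\in\,]0,\pi/4[$ and $\eta=-\log\cos\epsilon$, so that $\epsilon^2/2\le\eta<1$. The tolerance condition in (1) is equivalent to

$$h(x_n)\le h(p_n)+\eta. \tag{5}$$

Put $\beta_i=2^{-i}$ for $i\ge0$ if $X$ is flat or spherical, and $\beta_i=0$ otherwise. The following rule keeps a phase number $i$ and a starting index $s$, initially $i=0$ and $s=2$. For odd $n$, set $x_n=p_n$. For even $n$, proceed as follows.

1. Let
$$D_n=\{z\in C_n: a_k(z)\le-\eta\beta_i^2\ \text{ for } s\le k<n\}.$$
If no $z\in D_n$ satisfies $h(z)\le h(p_n)+\eta/2$, begin a new phase: replace $i$ by $i+1$, $s$ by $n$, and $D_n$ by $C_n$.

2. Let $j<n$ be the first index minimizing $\Psi(x_j)$, and set
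$$w_n=J_fx_j,\qquad z_n=P_{D_n}u,\qquad t_n=\max\left\{\frac{2Lr_j}{\eta},\ \beta_i\right\},$$
$$x_n=\frac1{1+t_n}w_n\oplus\frac{t_n}{1+t_n}z_n .$$

The point $w_n$ may exceed the tolerance, while $z_n$ uses only half of it. The first term in $t_n$ makes their combination satisfy (5). The second term, together with the margin in $D_n$, produces the rate $n^{-2}$.

**Theorem 4.** *Let $X$ be a complete* CAT(1) *space with convex half-spaces and $\operatorname{diam}X\le\rho<\pi/2$. Let $f$ be a proper lower semicontinuous convex function on $X$ with $S=\operatorname{argmin}f\neq\emptyset$, and let $u\in X$ and $\epsilon\in\,]0,\pi/4[$. Then the rule above generates an $\epsilon$-sequence, and $x_{2n-1}\to P_Su$. There is a constant $K$, depending only on $\rho$, such that*

$$G_n\le\frac Kn\qquad\text{for all } n\ge K\epsilon^{-4}.$$

*If $X$ is flat or spherical, then*

$$G_n\le\frac K{\epsilon^4n^2}\qquad\text{for all } n\ge K\epsilon^{-4}.$$

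*Proof.* We first show that the rule generates an $\epsilon$-sequence. The set $D_n$ is closed and convex: it equals $C_n$ if $\beta_i=0$, and otherwise we use Lemma 2(iii) and $A+B\ge1$. After step 1 it is nonempty, and

$$h(z_n)\le h(p_n)+\eta/2. \tag{6}$$

For every $k<n$ we have $f(w_n)\le\Psi(x_j)\le\Psi(x_k)$. Lemma 2(ii) therefore gives $w_n\in C_n$, and so $x_n\in C_n$. If (5) holds for all earlier indices, then

$$h(w_n)\le h(x_j)+Lr_j\le h(p_n)+\eta+t_n\eta/2 .$$

Together with (6) and the convexity of $h$, this proves (5) for $n$. The convergence assertion now follows from Theorem 3.

Next we estimate the progress made at an even step $n$ with $t=t_n>0$. Write $r=r_j$ and $\Delta=\eta\beta_i^2$, where $i$ is the phase number after step 1. As in bundle methods, call $n$ a *descent step* if

$$\Phi_{n-1}-\Phi_n\ge\frac{\kappa r^2}2+\frac{t\Delta}4, \tag{7}$$

and a *null step* otherwise. At a null step,

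$$f(w_n)-\Psi(x_n)\le\Phi_{n-1}-\Phi_n-\kappa r^2\le\frac{t\Delta}4-\frac{\kappa r^2}2 .$$

Hence $a_n(w_n)\le t\Delta/4-\kappa r^2/(2\Lambda)$ by Lemma 2(ii). By Lemma 2(i) and (iii),

$$r_n^2/3\le Aa_n(w_n)+Ba_n(z_n),$$

where (2) with $\tau=t/(1+t)$ gives $B\le2t$ and $1/(2t)\le A/B\le2/t$. It follows that

$$a_n(z_n)+\Delta\ge\frac{r_n^2}{6t}+Q,\qquad\text{where } Q=\frac{\kappa r^2}{4\Lambda t}+\frac\Delta2>0 .$$

Let $z$ be any point with $a_n(z)\le-\Delta$. The left side is at most $r_nd(z_n,z)$ by Lemma 2(i). Thus $r_n>0$, and the arithmetic–geometric mean inequality gives

$$d(z_n,z)^2\ge\frac{4Q}{6t}=\frac{\kappa r^2}{6\Lambda t^2}+\frac{\Delta}{3t}.$$

Put $\gamma=\kappa/(48\Lambda L^2)\le1/6$. We have proved that, at a null step, $a_n(z)\le-\Delta$ implies

$$
\tfrac12d(z_n,z)^2\ge\begin{cases}\gamma\eta^2&\text{if } t=2Lr/\eta,\\ \gamma\eta\beta_i&\text{if } t=\beta_i.\end{cases}
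\tag{8}
$$

*The general case.* Suppose that all $\beta_i$ vanish. Then $\Delta=0$, and $z_k=p_k$ for even $k$. We may assume that $\Phi_n>0$, so that $t_k>0$ for all even $k\le n$ by Lemma 2(iv). At a null step $k$, (4) and (8) give $h(p_{k+1})-h(p_k)\ge\gamma\eta^2$. There are therefore at most $\bar h/(\gamma\eta^2)$ null steps.

At a descent step $k$, (7) and Lemma 2(iv) give

$$\Phi_{k-1}-\Phi_k\ge\frac{\kappa\Phi_{k-1}^2}{2\Lambda^2\rho^2},\qquad\text{and hence}\qquad\frac1{\Phi_k}-\frac1{\Phi_{k-1}}\ge\frac\kappa{2\Lambda^2\rho^2}.$$

If $n\ge2+4\bar h/(\gamma\eta^2)$, at least $n/4$ of the first $n$ steps are descent steps. Consequently $\Phi_n\le8\Lambda^2\rho^2/(\kappa n)$, as required.

*The flat and spherical cases.* Let $s_i$ be the starting index of phase $i$, and put $K_1=8\Lambda L\rho$. We claim that

$$\Phi_{s_i-1}\le K_1\beta_i^2. \tag{9}$$

For $i=0$ this follows from $\Phi_1\le\Lambda\rho^2$. For $i\ge1$, let $n=s_i$, $p\in S$, and $\theta=\eta/(2L\rho)$. The point $q=(1-\theta)p_n\oplus\theta p$ belongs to $C_n$ and satisfies $h(q)\le h(p_n)+\eta/2$. Since phase $i-1$ ended at $n$, some $k<n$ satisfies $a_k(q)>-\eta\beta_{i-1}^2$. On the other hand, $a_k(p_n)\le0$, so Lemma 2(iii) and (iv) give

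$$a_k(q)\le\theta a_k(p)\le-\theta\Phi_{n-1}/\Lambda .$$

These two inequalities prove (9).

Each descent step of phase $i$ decreases $\Phi$ by at least $\eta\beta_i^3/4$. By (9), there are at most $4K_12^i/\eta$ of them.

To count null steps, let $H_i=h(p_{s_{i+1}})-h(p_{s_i})$. If the phase does not end, read the first term as $\lim_nh(p_n)$. Then $\sum_iH_i\le\bar h$. During phase $i$ the sets $D_n$ decrease, so $h(z_n)$ is nondecreasing. By (6), its total increase is at most $H_i+\eta/2$. If $n$ is a null step and $n+2$ belongs to the same phase, then $z_{n+2}\in D_n$ and $a_n(z_{n+2})\le-\Delta$. By (4) and (8),

$$h(z_{n+2})-h(z_n)\ge\gamma\min\{\eta^2,\eta2^{-i}\}.$$

The number of even steps in phase $i$ is thus at most

$$1+\frac{4K_12^i}\eta+\frac{H_i+\eta/2}\gamma\left(\frac1{\eta^2}+\frac{2^i}\eta\right).$$

In particular, every phase ends. Summing over the phases, we find $K_2\ge1$, depending only on $\rho$, such that

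$$s_{i+1}\le K_2\left(\eta^{-2}+2^i\eta^{-1}\right).$$

Let $n\ge2K_2\eta^{-2}$, and choose $i$ with $s_i\le n<s_{i+1}$. Then $2^i\ge\eta n/(2K_2)$, and (9) gives

$$G_n\le\Phi_n\le\frac{4K_1K_2^2}{\eta^2n^2}\le\frac{16K_1K_2^2}{\epsilon^4n^2}.$$

This is the second estimate of the theorem. It implies the first one for $n\ge K\epsilon^{-4}$. □

## 4 Lower bounds for the rates

We now show that the slow rate in Theorem 3 is a property of the exact method. In the example below, the iterates make about $M$ transverse moves before each further advance toward lower values of $f$, and this is repeated about $M$ times.

**Theorem 5.** *Let $X$ be the closed ball of radius $1/2$ about $u=0$ in an infinite-dimensional real Hilbert space. There is an absolute constant $c>0$ with the following property. For every $n$, there is a function $f$ on $X$, the maximum of finitely many continuous affine functions, whose $0$-sequence satisfies $G_n\ge c/\sqrt n$.*

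*Proof.* The notation in this proof is independent of Section 3. Let $M\ge100$ be an integer, and put

$$m=1000M,\qquad\delta=\frac1{8m},\qquad\omega=\frac1{20M}.$$

We write points of $X$ as $\delta\zeta$ with $\|\zeta\|\le4m$. We shall set $f(\delta\zeta)=2\delta^2g(\zeta)$, where $g$ is the maximum of affine functions that we call *pieces*.

For a vector $v$ with $1\le\|v\|\le3$, define $\mu(v)>0$ by $\varphi'(\delta\mu(v)\|v\|)=2\delta\|v\|$. Then $1-O(\delta^2)\le\mu(v)\le1$ uniformly in $v$. If $M$ is at least an absolute constant $M_0$, as we assume, then

$$1-\omega/8\le\mu(v)\le1 .$$

Suppose that $\xi$ and $\hat\xi=\xi-\mu(v)v$ have norm at most $4m$, and that a piece with gradient $v$ attains the maximum at $\hat\xi$. Then $0$ is a subgradient of $f+\varphi(\|\cdot-\delta\xi\|)$ at $\delta\hat\xi$. Hence $J_f(\delta\xi)=\delta\hat\xi$, and the corresponding half-space in (1), the *cut at $\xi$*, is

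$$\langle v,\zeta-\xi\rangle\le-\mu(v)\|v\|^2/2. \tag{10}$$

*The function along an axis.* Fix a unit vector $e$, and write $\zeta_0=\langle\zeta,e\rangle$. For the *levels* $j=0,\dots,m$, define

$$\sigma_j=\min\left\{2,\,1+\frac{m-j}M\right\},\quad t_0=0,\quad t_{j+1}=t_j+\frac{\mu(\sigma_je)\sigma_j}2,\quad T_j=t_j+\sigma_j .$$

We have $0.48\le T_{j+1}-T_j\le1$ for $j<m$. Choose affine functions $\ell_j$ on $\mathbb R$, of slope $-\sigma_j$, such that $\ell_j$ and $\ell_{j+1}$ agree at $\tau_j=(T_j+T_{j+1})/2$. Call a level $i$ *slow* if $m-M<i<m$. For $s\in I_j=[T_j-0.02,T_j]$, we claim that

$$\ell_i(s)\le\ell_j(s)\ \text{ for all } i,\qquad \ell_i(s)+\omega(s-t_i)\le\ell_j(s)\ \text{ for all slow } i\ne j. \tag{11}$$

Indeed, $\ell_{i+1}(s)-\ell_i(s)=(\sigma_i-\sigma_{i+1})(s-\tau_i)$. Here $s-\tau_i\ge1/5$ for $i<j$, and $s-\tau_i\le-1/5$ for $i\ge j$. Summation gives the first assertion. For slow $i>j$, it gives $\ell_j(s)-\ell_i(s)\ge1/(5M)$, while $s-t_i\le2$. For slow $i<j$, it gives $\ell_j(s)-\ell_i(s)\ge(s-\tau_i)/M$, while $s-t_i\le s-\tau_i+3\le16(s-\tau_i)$. This proves (11).

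*The transverse pieces.* Choose orthonormal vectors $e_{j,k}$ orthogonal to $e$, where $j$ is slow and $1\le k\le M$. Fix a slow level $j$. We suppress $j$ in what follows, writing $\sigma=\sigma_j$ and $\zeta_k=\langle\zeta,e_{j,k}\rangle$. Note that $\sigma-\omega\ge1$. Put $\theta_1=\sqrt{\omega/2}$ and $\theta_k=1/10$ for $2\le k\le M$, and define successively

$$b_1(\zeta)=\theta_1\zeta_1+\omega(\zeta_0-t_j),\qquad b_k(\zeta)=\theta_k\zeta_k-\frac{\zeta_{k-1}}{10\,l_{k-1}}\quad(2\le k\le M),$$

$$v_k=-\sigma e+\nabla b_k,\qquad l_k=\frac{\mu(v_k)\|v_k\|^2}{2\theta_k}\qquad(1\le k\le M).$$

By induction on $k$,

$$\|\nabla b_k\|^2\le0.02,\quad 1\le\|v_k\|^2\le4.02,\quad 0.49\le\theta_kl_k\le2.01,\quad\frac1{10\,l_k}\le\frac{\theta_k}4. \tag{12}$$

Also $\sum_k\theta_k^{-2}\le140M$. The pieces of $g$ are $\ell_j(\zeta_0)$ for every level $j$, together with $\ell_j(\zeta_0)+b_k(\zeta)$ for every slow level $j$ and $1\le k\le M$.

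We show that the rescaled $0$-sequence runs through the levels $j=0,\dots,m-1$ as follows. At a level that is not slow, it visits only $t_je$, with associated gradient $-\sigma_je$. At a slow level, it visits in order

$$\xi^k=t_je-\sum_{i<k}l_ie_{j,i}\qquad(1\le k\le M+1),$$

with associated gradients $v_k$, where $v_{M+1}=-\sigma e$. All these points $\xi$, and the corresponding points $\hat\xi$, have norm at most $m+24\sqrt M+3<4m$.

*Verification of the resolvents.* At level $j$, each $\hat\xi$ satisfies $\hat\xi_0\in I_j$ and is orthogonal to the transverse vectors of all other levels. By (11), the pieces of other levels are at most $\ell_j(\hat\xi_0)$ there. It remains to compare $0,b_1,\dots,b_M$ at $\hat\xi^k$ when $j$ is slow. We have

$$b_i(\xi^k)\le-0.39\quad(i<k),\qquad b_k(\xi^k)=0.1\quad(2\le k\le M),\qquad b_i(\xi^k)=0\quad(i>k),$$

and $|b_i(\hat\xi^k)-b_i(\xi^k)|\le2\omega+0.02\le0.03$. Hence $b_k$ is largest at $\hat\xi^k$ for $2\le k\le M$, and $0$ is largest at $\hat\xi^{M+1}$. For $k=1$,

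$$b_1(\hat\xi^1)=\mu(v_1)\left(\omega(\sigma-\omega)-\theta_1^2\right)\ge\mu(v_1)\theta_1^2,\qquad b_2(\hat\xi^1)\le\mu(v_1)\theta_1^2/4,$$

and the remaining $b_i$ vanish there. Thus at each listed point the cut is (10), with the associated gradient.

*Verification of the projections.* The last cut of level $j$ is $\zeta_0\ge t_{j+1}$. Suppose that $j$ is slow, $\zeta_0\ge t_{j+1}$, and $\zeta$ is orthogonal to every $e_{j,k}$. We check that $\zeta$ also satisfies the other cuts of level $j$. Put $\mu_0=\mu(\sigma e)$. For $2\le k\le M$,

$$\langle v_k,\zeta-\xi^k\rangle\le-\frac{\mu_0\sigma^2}2-0.1\le-\frac{\sigma^2+0.02}2\le-\frac{\|v_k\|^2}2 .$$

For $k=1$, we have $\sigma(\sigma-\omega)-\|v_1\|^2\ge\omega/2\ge(1-\mu_0)\sigma(\sigma-\omega)$, and so

$$\langle v_1,\zeta-\xi^1\rangle\le-\mu_0\sigma(\sigma-\omega)/2\le-\|v_1\|^2/2 .$$

It follows that each listed point satisfies all cuts of earlier levels. For $j\ge1$ these cuts include $\zeta_0\ge t_j$, so the point of least norm satisfying them is $t_je$.

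Now let $j$ be slow and $2\le k\le M+1$. The point $\xi^k$ satisfies $\zeta_0\ge t_j$ with equality. It also satisfies the cuts at $\xi^1,\dots,\xi^{k-1}$ with equality, because $\langle v_i,\xi^k-\xi^i\rangle=-\theta_il_i$ for $i<k$. To show that it is the next projection, it suffices to find nonnegative multipliers with

$$-\xi^k=-\lambda_0e+\sum_{i=1}^{k-1}\lambda_iv_i .$$

The transverse coordinates give the recursion

$$\lambda_k=0,\qquad \lambda_i=\frac{l_i}{\theta_i}+\frac{\lambda_{i+1}}{10\,l_i\theta_i}\quad(1\le i<k).$$

By (12), $0<\lambda_i\le2.01\,\theta_i^{-2}+\lambda_{i+1}/4$. Hence $\sum_{i=1}^{k-1}\lambda_i\le\frac43\cdot2.01\cdot140M\le400M$. The coordinate along $e$ then gives

$$\lambda_0\ge t_j-800M\ge0.99(m-M)-800M>0 .$$

This completes the description of the sequence.

*The objective gap.* We have listed at least $(M-1)(M+1)+1=M^2$ points. Take one of them, at level $j$, and put $s=\hat\xi_0\le m+2$. By (11), $g(se)\le\ell_j(s)+2\omega\le g(\hat\xi)+2\omega$. Every piece has slope at most $-1$ in the direction $e$, so

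$$g(4me)\le g(se)-(4m-s)\le g(\hat\xi)-2m .$$

Therefore $G_{M^2}\ge4\delta^2m=1/(16000M)$. Taking for $M$ the least integer not less than $\max\{100,M_0,\sqrt n\}$ proves the theorem. □

Next we show that no other rule improves the exponents of $n$ in Theorem 4. A *deterministic method* starts at $x_1=u$ and selects $x_{k+1}\in X$ from the data $(x_i,J_fx_i,f(J_fx_i))_{i\le k}$. It need not satisfy (1). Part (i) below adapts the classical resisting oracle of Nemirovsky and Yudin [14]; see also [6]. Part (ii) is a simple analogue of the obstructions caused by negative curvature in [3].

**Theorem 6.** *Let $n\in\mathbb N$.*

(i) *Let $X$ and $u$ be as in Theorem 5. For every deterministic method, there is a continuous convex function $f$ with $G_n\ge1/(8n(n+1))$.*

(ii) *Let $X$ be the full binary tree of depth $2n$ with root $u$ and edges of length $1/(4n)$. For every deterministic method, there is a continuous convex function $f$ with $G_n\ge1/(8n)$.*

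Both spaces are complete CAT(1) spaces of diameter one with convex half-spaces, and the functions below attain their minima.

*Proof.* (i) Put $r=1/(4(n+1)\sqrt n)$. Given $x_k$, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$. Define

$$f_k(z)=\varphi'(r)\max_{i\le k}\left(\langle e_i,z\rangle-ir\right),$$

and give the method the point $y_k=J_{f_k}x_k$ and the value $f_k(y_k)$.

Orthogonal projection onto the span of $x_k,e_1,\dots,e_k$ maps $X$ into itself, preserves $f_k$, and does not increase the distance to $x_k$. Hence $y_k$ lies in this span. Since $f_k$ is $\varphi'(r)$-Lipschitz, we also have $\|y_k-x_k\|\le r$, and so $f_k(y_k)\ge-\varphi'(r)(k+1)r$. For $i>k$ we have $\langle e_i,y_k\rangle=0$. Thus $f_l(y_k)=f_k(y_k)$ for all $l\ge k$, and $f_l\ge f_k$ implies $J_{f_l}x_k=y_k$.

All the data are therefore those of $f=f_n$. Evaluating $f$ at $-(e_1+\dots+e_n)/(2\sqrt n)\in X$, we obtain

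$$G_n\ge\varphi'(r)\left(\frac1{2\sqrt n}-(n+1)r\right)\ge\frac{2r}{4\sqrt n}=\frac1{8n(n+1)} .$$

(ii) Put $r=1/(4n)$, and let $f_p=\varphi'(r)d(\cdot,p)$ for each leaf $p$. If $d(x,p)\ge r$, then $J_{f_p}x$ is the point of $[x,p]$ at distance $r$ from $x$. This follows from the triangle inequality and the fact that $\varphi(s)-\varphi'(r)s$ is least at $s=r$.

Let $v_0=u$. Given $x_k$, choose a child $v_k$ of $v_{k-1}$ such that the component of $X\setminus\{v_{k-1}\}$ containing $v_k$ does not contain $x_k$. For every leaf $p$ below $v_k$, the geodesic $[x_k,p]$ contains $[v_{k-1},v_k]$. Hence $J_{f_p}x_k\in[x_k,v_k]$, and neither this point nor its value depends on the choice of such a leaf. Give the method these common data.

For a leaf $p$ below $v_n$, all the data are those of $f=f_p$, and

$$G_n\ge\varphi'(r)\,d(v_n,p)\ge2nr^2=\frac1{8n}.\qquad\square$$

We finally consider the size of the tolerance. For a prescribed large number $n$ of steps, Theorem 4 shows that a tolerance of order $n^{-1/4}$ already improves the worst-case gap from $n^{-1/2}$ to $n^{-1}$. In flat and spherical spaces, the tolerance $\epsilon=n^{-\beta}$ with $0<\beta<1/4$ gives $O(n^{-2+4\beta})$.

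Some dependence on $\epsilon$ is unavoidable. Take $X=[0,1]$, $u=0$, $r=1/(32n)$, and $f(x)=\varphi'(r)(1-x)$, so that $J_fx=\min\{x+r,1\}$. Every $\epsilon$-sequence satisfies $p_{k+1}\le J_fx_k$, and $h$ is increasing and $2$-Lipschitz on $X$. Hence (5) gives $h(J_fx_k)\le k(\eta+2r)$. If $n\le1/(16\eta)$, then $J_fx_k\le1/2$ for all $k\le n$, and so $G_n\ge1/(32n)$. No choice of errors can therefore guarantee an order better than $1/n$ before $n$ is of order $\epsilon^{-2}$.

We do not know the optimal power of $\epsilon$ in Theorem 4, nor whether a single prescribed sequence of tolerances tending to zero permits acceleration for all large $n$.

## References

[1] I. D. Berg and I. G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces*, Geom. Dedicata **133** (2008), 195–218.

[2] M. R. Bridson and A. Haefliger, *Metric spaces of non-positive curvature*, Springer-Verlag, Berlin, 1999.

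[3] C. Criscitiello and N. Boumal, *Curvature and complexity: Better lower bounds for geodesically convex optimization*, arXiv:2306.02959.

[4] R. Giryes, Y. C. Eldar, A. M. Bronstein, and G. Sapiro, *Tradeoffs between convergence speed and reconstruction accuracy in inverse problems*, arXiv:1605.09232.

[5] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim. **2** (1992), 649–664.

[6] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity **31** (2015), 1–14.

[7] T. Ibaraki, *Shrinking projection method with allowable ranges for nonlinear mappings of firmly nonexpansive type*, Appl. Anal. Discrete Math. **19** (2025), 559–576.

[8] Y. Kimura, *A shrinking projection method for nonexpansive mappings with nonsummable errors in a Hadamard space*, Ann. Oper. Res. **243** (2016), 89–94.

[9] Y. Kimura, *Resolvents of convex functions and the shrinking projection method on geodesic spaces*, RIMS Kôkyûroku **2065** (2018), 1–8.

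[10] Y. Kimura and F. Kohsaka, *Spherical nonspreadingness of resolvents of convex functions in geodesic spaces*, J. Fixed Point Theory Appl. **18** (2016), 93–115.

[11] Y. Kimura and F. Kohsaka, *The proximal point algorithm in geodesic spaces with curvature bounded above*, arXiv:1704.05721.

[12] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program. **149** (2015), 1–45.

[13] D. Martínez-Rubio, *Global Riemannian acceleration in hyperbolic and spherical spaces*, arXiv:2012.03618.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[15] Yu. E. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl. **27** (1983), 372–376.

[16] W. Takahashi, Y. Takeuchi, and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

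[17] Y. Takeuchi, *Shrinking projection method with allowable ranges* (in Japanese), RIMS Kôkyûroku **2112** (2019).
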